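# Tight Regret for Endhost-Based Shortest Path Routing with Decoupled Probing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source must find the shortest path in a network with unknown mean link weights, and in each slot it may probe one path while routing on another. For $N$ links, He, Goeckel, Raghavendra, and Towsley obtained a regret of $O(N^4)$ that is constant in time. We determine the optimal order. If paths have at most $H$ links and the smallest gap is $\Delta_{\min}$, a parameter-free algorithm based on ordinary shortest path computations has regret $O(NH/\Delta_{\min})$, with no logarithmic factor. This holds for every topology and every correlation among links, and a lower bound matches it up to a universal constant. We then show that the factor $H$ can be reduced to logarithms when the links are independent and all paths of an acyclic network are allowed. Under routing restrictions, this further reduction is impossible in general.**

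## I. Introduction

A source that selects its own route through an unfamiliar network has to measure the links while it transmits. Its *regret* is the accumulated excess weight of its routes over the path that is shortest on average. When probes and data may follow different paths, the regret can stay bounded for all time. He, Goeckel, Raghavendra, and Towsley [1] proved this for their algorithm OSPR, which probes the least measured link and routes on the empirically shortest path. Their main result [1, Theorem 3.5], with its constant $c$ at the smallest admissible value, is

$$\mathbb E[\mathcal R_T]\le \Delta_{\max}N\left(\frac{2H^2\log M+4H^3}{\Delta_{\min}^2}+1\right). \tag{1}$$

Here $N$ counts links, $M$ counts paths, $H$ is the largest hop count, and $\Delta_{\min},\Delta_{\max}$ are the extreme gaps of suboptimal paths. For fixed gaps, (1) is $O(N^4)$, whereas the lower bound in [1] does not grow with $N$. This paper closes that gap.

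### A. Related Work

With *coupled* probing and routing, the problem is a combinatorial semi-bandit [2], and regret grows with time. Kveton et al. [3] proved the tight order $NH\log T/\Delta_{\min}$. For independent links, the leading term improves to $N\log^2H\log T/\Delta_{\min}$ [4], [5].

The *decoupled* problem has mostly been studied for $K$ unstructured arms, starting with [6]. Rouyer and Seldin [7] obtained regret $O(K/\Delta_{\min})$. Jin, Liu, and Luo [8] refined this to $O\big(K+(K\sum_{k:\Delta_k>0}\Delta_k^{-2})^{1/2}\big)$, and [9] gave a faster algorithm. Treating paths as arms yields $O(MH^2/\Delta_{\min})$. This is the right order for disjoint paths of $H$ links, but $M$ can be exponential when paths overlap. Huang et al. [10] obtained constant regret, with logarithmic factors, for bandits and tabular Markov decision processes. We know of no earlier tight bound for general path families.

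Several of our tools are borrowed. The confidence radius is that of MOSS [11]. Ye et al. [12] applied it to semi-bandits with a fixed, horizon-dependent parameter, and we control the overestimation of optimal links as they do. Subtracting a per-link threshold from each error follows [13], and our link gaps are those of [14]. The probing design of Section IV is a case of the Kiefer–Wolfowitz design [15]. Our first lower bound applies the argument of [16] to the network of [3].

### B. Summary of Results

*Optimal regret under arbitrary topology and correlation:* We replace (1) by $O(NH/\Delta_{\min})$, and more precisely by a sum of inverse link gaps. For fixed gaps, $O(N^4)$ becomes $O(N^2)$. The new ingredient is a rule that tunes the confidence radius by probing at two adjacent scales.

*Matching lower bound:* The minimax regret over networks with gap at least $\Delta$ is $\Theta(\min\{NH/\Delta,\sqrt{NHT},HT\})$. OSPR can exceed this by a factor of order $N$.

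*Faster learning under independent links:* On acyclic networks without routing restrictions, a second algorithm has regret $O(N\log N\log^2(eH)\,(1+1/\Delta_{\min}))$. For $\Delta_{\min}\le1/4$, this is optimal up to the logarithms. With routing restrictions, even independent links can force regret $\Omega(N^2/\Delta_{\min})$.

Section II gives the model, Sections III and IV treat correlated and independent links, and Section V concludes. Complete proofs are in the appendices.

## II. Problem Formulation

### A. Network Model

Let $G(V,E)$ have $N$ links, with parallel links allowed. Let $\mathcal P$ be any family of candidate paths from a source $s$ to a destination $d$. We identify a path with its set of links, discard links and nodes on no candidate path, and put $H=\max_{p\in\mathcal P}|p|$.

Link $i$ has weight $L_i(t)\in[0,1]$ in slot $t$. With $\mathbf L(t)$ the vector of all weights, we assume

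$$\mathbb E[L_i(t)\mid \mathbf L(1),\dots,\mathbf L(t-1)]=l_i \tag{2}$$

for unknown constants $l_i$. This includes weight vectors that are i.i.d. over time and arbitrarily correlated across links.

### B. Main Problem: Online SPR

In online shortest path routing (SPR), the source uses its past observations to choose a routing path $\hat p(t)$ and a probing path in each slot $t$. It then observes $L_i(t)$ for each link of the probing path.

Write $l(p)=\sum_{i\in p}l_i$. Fix an optimal path $p^*$, which need not be unique, and let $\Delta_p=l(p)-l(p^*)$. The regret is

$$\mathcal R_T=\sum_{t=1}^T\Delta_{\hat p(t)}.$$

We assume that some path is suboptimal, so $N\ge2$, and let $\Delta_{\min}$ be the smallest positive gap.

Throughout, $C$ is a universal constant that may change between occurrences. We write $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$, and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. The symbol $\triangle$ denotes symmetric difference.

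## III. Learning under Arbitrary Link Correlation

### A. Algorithm and Regret Upper Bound

Let $m_i$ be the number of measurements of link $i$ so far, and $\hat l_i$ their mean, with $\hat l_i=0$ if $m_i=0$. For a *scale* $\lambda>0$, define the radius

$$b_\lambda(m)=\min\left\{1,\sqrt{\frac{12}{m}\log_+\frac1{m\lambda^2}}\right\},\qquad b_\lambda(0)=1.$$

It is nonincreasing in both $m$ and $\lambda$. Breaking ties by a fixed rule, let

$$p^\lambda=\arg\min_{p\in\mathcal P}\sum_{i\in p}\big(\hat l_i-b_\lambda(m_i)\big)_+ .$$

We say that $\lambda$ *passes* if $\sum_{i\in p^\lambda}b_\lambda(m_i)\le H\lambda$, and that it *fails* otherwise.

**Algorithm 1** Bracketed SPR (BSPR)

For each round, consisting of slots $t$ and $t+1$ with $t=1,3,5,\dots$:

1. Find $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that $\lambda$ passes and $\lambda/2$ fails. Fix the paths $p^\lambda$ and $p^{\lambda/2}$.
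2. Route on $p^\lambda$ in both slots.
3. Probe $p^\lambda$ in slot $t$ and $p^{\lambda/2}$ in slot $t+1$.
4. Update $(\hat l_i,m_i)_{i\in E}$.

Line 1 always succeeds. The scale $1$ passes. Any $\lambda\le1/(2Ht)$ fails, because then $b_\lambda(m)\ge1/t>H\lambda$ for all $m\le t$. Bisection on the exponent, keeping one passing end and one failing end, therefore finds a suitable $\lambda$ with $O(\log\log(4Ht))$ shortest path computations. All weights are nonnegative, so Dijkstra's algorithm applies whenever it applies to OSPR.

**Definition 3.1:** Let $E_0$ be the set of links that do not lie on every candidate path. The *gap of link* $i\in E_0$ is
$$g_i=\min\{\Delta_p: i\in p\triangle p^*\}.$$
A *tolerance vector* is a nonnegative vector $(\gamma_i)_{i\in E_0}$ with $\sum_{i\in p\triangle p^*}\gamma_i\le\Delta_p$ for all $p\in\mathcal P$.

Thus $p^*$ stays optimal when each $l_i$ moves by at most $\gamma_i$. BSPR knows none of these quantities.

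**Theorem 3.2:** For every topology and every $T$, BSPR satisfies

$$\mathbb E[\mathcal R_T]\le C\sum_{i\in E_0}\frac{H}{\max\{g_i,\Delta_{\min}\}}\le \frac{CNH}{\Delta_{\min}}, \tag{3}$$

$$\mathbb E[\mathcal R_T]\le C\sqrt{NHT}. \tag{4}$$

For every tolerance vector with positive entries, it also satisfies

$$\mathbb E[\mathcal R_T]\le C\log^2(eH)\sum_{i\in E_0}\frac1{\gamma_i}. \tag{5}$$

The proof is in Appendix A. The two probes have different purposes. Probing the route corrects links that look too good, so their total cost can be charged link by link, with no union bound over paths. The remaining cost comes from overestimating $p^*$. It is at most of order $H\lambda$ per round, and probing at the failing scale limits the number of rounds spent at each $\lambda$.

*Remark:* The last bound in (3) is smaller than (1) by a factor of order at least $H(H+\log M)\Delta_{\max}/\Delta_{\min}$. Bound (5) gains more when detours are local. For example, in a chain of bundles of parallel links with a unique optimal path, $\gamma_i=g_i/2$ is a tolerance vector. The factor $H$ in (3) then becomes $\log^2(eH)$.

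### B. Regret Lower Bound

**Theorem 3.3:** Let $N\ge2H$ and $0<\Delta\le H/4$. Consider $\lfloor N/H\rfloor$ disjoint paths of $H$ links each. For every algorithm and every $T$, there are temporally i.i.d. weights with $\Delta_{\min}=\Delta$ and

$$\mathbb E[\mathcal R_T]\ge\tfrac1{256}\min\{\Delta T,\ NH/\Delta\}.$$

If the links must also be mutually independent, the same holds with $N/\Delta$ in place of $NH/\Delta$.

**Corollary 3.4:** For $N,H,\Delta$ as above, the minimax regret over instances with at most $N$ links, at most $H$ hops, and $\Delta_{\min}\ge\Delta$ is

$$\Theta\big(\min\{NH/\Delta,\ \sqrt{NHT},\ HT\}\big).$$

A sharper analysis of OSPR could not have reached this rate.

**Proposition 3.5:** For $N=4H$ and $0<\Delta\le1/8$, there is an instance with $\Delta_{\min}=\Delta$ on which OSPR has regret $\Omega(N^3/\Delta)$ for all large $T$.

These three statements are proved in Appendix B.

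## IV. Accelerated Learning under Independent Links

In this section the weights are independent across links and i.i.d. over time. Theorem 3.3 then leaves room for an improvement by a factor $H$. Whether it is attainable depends on the path family.

### A. Algorithm and Regret Upper Bound

Suppose that $G$ is a directed acyclic graph and that $\mathcal P$ contains all its $s$–$d$ paths. We distribute the probes according to the following flow.

**Lemma 4.1:** Let $y$ maximize $\sum_i\log y_i$ over unit $s$–$d$ flows. There is a potential $\phi:V\to\mathbb R$ such that $1/y_i=\phi(v)-\phi(u)$ for each link $i=(u,v)$, and $\phi(d)-\phi(s)=N$. For each integer $n\ge1$, there is a list $\mathcal Q_n$ of $n$ candidate paths that uses every link $i$ at least $\lfloor ny_i\rfloor$ times.

The route is assembled by repeated doubling, as in all-pairs shortest path computation, but each level uses fresh measurements. Put $D=\lceil\log_2H\rceil+1$.

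**Algorithm 2** Doubling SPR (DSPR)

Start with any route. For epochs $n=1,2,4,\dots$:

1. Keep the current route for the $nD$ slots of the epoch.
2. For $k=0,\dots,D-1$:
   - Probe the $n$ paths of $\mathcal Q_n$. Compute link means from this batch alone, using $0$ for unmeasured links.
   - For each pair of distinct nodes $(u,v)$, form a list of *contenders*. If $k=0$, these are the links from $u$ to $v$. If $k\ge1$, they are $\pi_{k-1}(u,v)$ and the concatenations $\pi_{k-1}(u,w)\pi_{k-1}(w,v)$, whenever defined.
   - If the list is nonempty, let $\pi_k(u,v)$ be its shortest member under this batch's means.
3. Make $\pi_{D-1}(s,d)$ the route for the next epoch.

**Theorem 4.2:** Under the assumptions of this subsection, DSPR satisfies, for every $T$,

$$\mathbb E[\mathcal R_T]\le CN\log N\,\log^2(eH)\left(1+\frac1{\Delta_{\min}}\right).$$

Both statements are proved in Appendix C. Each comparison involves at most $N$ contenders, all fixed before the batch that evaluates them. The cost of learning the part of $p^*$ between $u$ and $v$ is then proportional to $\phi(v)-\phi(u)$, up to logarithms. These differences add up to $N$ at each level.

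*Remark:* Any unit flow that is at least $y/2$ on every link gives the same bound with another constant. Such a flow can be found by approximate convex optimization, so DSPR runs in polynomial time.

### B. Regret Lower Bound under Routing Restrictions

DSPR relies on the freedom to splice paths. Without that freedom, (3) can be tight even for independent links.

**Theorem 4.3:** Let $H\ge12$, $N=2H$, and $0<\Delta\le H/8$. There is a family of $H$-link paths in an acyclic network with $N$ links that has the following property. For every algorithm and every $T$, some mutually independent, temporally i.i.d. weights with $\Delta_{\min}\ge\Delta$ give

$$\mathbb E[\mathcal R_T]\ge\min\{\Delta T/4,\ 2^{-15}N^2/\Delta\}.$$

The proof, in Appendix D, takes the candidate paths from an error-correcting code.

## V. Conclusion

With decoupled probing, the worst-case total regret of learning a shortest path is $\Theta(NH/\Delta_{\min})$, and a few shortest path computations per slot attain it. Independence reduces this to nearly $N/\Delta_{\min}$ on unrestricted acyclic networks, but not on general path families. We have not optimized the constants, and we do not know whether the logarithms in (5) and Theorem 4.2 are necessary.

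## Appendix A: Proof of Theorem 3.2

Let $r_i(m)$ be the absolute error of the mean of the first $m$ measurements of link $i$, with $r_i(0)=l_i$. If the link is measured only finitely often, pad its measurements with the value $l_i$.

Whether a link is probed in a slot is determined by earlier slots. By (2), its centered measurements are therefore martingale differences, each confined to an interval of length one. The maximal Hoeffding–Azuma inequality [17] gives

$$\Pr\Big\{\max_{m\le n}m\,r_i(m)\ge z\Big\}\le2e^{-2z^2/n}. \tag{6}$$

For $x,\lambda>0$, define

$$X_i(x)=\sum_{m\ge0}(r_i(m)-x)_+,\qquad Y(\lambda,x)=\sum_{m\ge0}(b_\lambda(m)-x)_+,$$

$$U_i(\lambda)=\sup_{m\ge0}\,(r_i(m)-b_\lambda(m))_+ .$$

**Lemma A.1:**

(a) $\|X_i(x)\|_2\le3/x$.

(b) $Y(\lambda,x)\le C\log(e+x/\lambda)/x$.

(c) $\|U_i(\lambda)\|_{10}\le C\lambda$ and $\|(U_i(\lambda)-x)_+\|_4\le C\min\{\lambda,\lambda^3/x^2\}$.

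*Proof:* In (a) and (b) the left side vanishes for $x\ge1$. For $x<1$, the term $m=0$ is at most $1/x$, so it remains to treat $m\ge1$.

(a) By (6),
$$\mathbb E(r_i(m)-x)_+^2\le\int_0^\infty4ze^{-2m(x^2+z^2)}dz=\frac{e^{-2mx^2}}m.$$
Apply Minkowski's inequality and $\sum_{m\ge1}m^{-1/2}e^{-mx^2}\le\sqrt\pi/x$.

(b) Put $\Lambda=\log(e+x/\lambda)$ and $z=mx^2$. Then
$$\frac{b_\lambda(m)}x\le h(z):=\sqrt{\frac{24\Lambda}z}+\sqrt{\frac{12\log_+(1/z)}z}.$$
The function $h$ is decreasing, and $h(z)\le1$ for $z\ge24\Lambda$. Hence the terms with $m\ge1$ sum to at most $x^{-1}\int_0^{24\Lambda}h(z)dz\le C\Lambda/x$.

(c) Suppose $r_i(m)>b_\lambda(m)+x$. Then $b_\lambda(m)<1$, so $m\ge1$. Let $n$ be the power of two with $n/2<m\le n$. We have
$$b_\lambda(m)\ge\beta_n:=\sqrt{(12/n)\log_+(1/(n\lambda^2))},$$
and hence $m\,r_i(m)\ge n(\beta_n+x)/2$. Summing (6) over powers of two gives

$$\Pr\{U_i(\lambda)>x\}\le\sum_n2e^{-n(\beta_n^2+x^2)/2}\le\sum_n2(n\lambda^2)^6e^{-nx^2/2}\le C(\lambda/x)^{12}.$$

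Both claims follow by integrating this tail. ∎

Fix $\epsilon>0$ and a tolerance vector $\gamma$, possibly zero. For $i\in E_0$, put

$$\delta_i=\frac{\max\{g_i,\epsilon\}}H,\qquad a_i=\max\Big\{1,\frac{\gamma_i}{\delta_i}\Big\},\qquad \tau_i=\frac{a_i\delta_i}{16}.$$

Let $\mathcal R^\epsilon=\sum_{t\ge1}\Delta_{\hat p(t)}\mathbf 1\{\Delta_{\hat p(t)}\ge\epsilon\}$. We will prove

$$\mathbb E[\mathcal R^\epsilon]\le C\sum_{i\in E_0}\frac{\log^2(ea_i)}{a_i\delta_i}. \tag{7}$$

This implies the theorem:

- For (3), take $\gamma=0$ and $\epsilon=\Delta_{\min}$.
- For (4), take $\gamma=0$ and $\epsilon=\sqrt{NH/T}$, and use $\mathcal R_T\le\epsilon T+\mathcal R^\epsilon$.
- For (5), take $\epsilon=\Delta_{\min}$. Here $a_i\delta_i\ge\gamma_i$, and $a_i\le H$ because $\gamma_i\le g_i$.

Below, $m_i$ denotes the count at the start of the round under discussion. At any scale $\lambda$,

$$l_i-r_i(m_i)-b_\lambda(m_i)\le(\hat l_i-b_\lambda(m_i))_+\le l_i+U_i(\lambda).$$

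Comparing $p=p^\lambda$ with $p^*$ and cancelling their common links gives

$$\Delta_p\le\sum_{i\in p\setminus p^*}\big(r_i(m_i)+b_\lambda(m_i)\big)+\sum_{i\in p^*\setminus p}U_i(\lambda). \tag{8}$$

*Step 1: Charging the route.* Consider a round that selects scale $\lambda$, and suppose its route $p=p^\lambda$ has $\Delta_p\ge\epsilon$. For $i\in p\triangle p^*$ we have $\delta_i\le\Delta_p/H$ and $\tau_i\le(\gamma_i+\delta_i)/16$. So the $\tau_i$ sum to at most $\Delta_p/8$ over each of $p\setminus p^*$ and $p^*\setminus p$. Define

$$W(\lambda)=\sum_{i\in p^*\cap E_0}(U_i(\lambda)-\tau_i)_+ .$$

The three kinds of terms in (8) are bounded as follows.

- The errors sum to at most $\Delta_p/8+\sum_{i\in p\setminus p^*}(r_i(m_i)-\tau_i)_+$.
- The $U_i(\lambda)$ sum to at most $\Delta_p/8+W(\lambda)$.
- The radii sum to at most $\Delta_p/8+\sum_{i\in p\setminus p^*}(b_{\tau_i/a_i}(m_i)-\tau_i)_+$. If $H\lambda\le\Delta_p/8$, this holds because $\lambda$ passes. Otherwise $\lambda>\delta_i/8>\tau_i/a_i$ on $p\setminus p^*$, so $b_\lambda\le b_{\tau_i/a_i}$ there.

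Consequently,

$$\tfrac58\Delta_p\le W(\lambda)+\sum_{i\in p\setminus p^*}\Big[(r_i(m_i)-\tau_i)_++(b_{\tau_i/a_i}(m_i)-\tau_i)_+\Big].$$

The route is probed, so each pair $(i,m_i)$ appears on the right in at most one round. Let $\nu(\lambda)$ be the total number of rounds that select $\lambda$. Since a round has two slots,

$$\mathcal R^\epsilon\le4\sum_{i\notin p^*}\big[X_i(\tau_i)+Y(\tau_i/a_i,\tau_i)\big]+4\sum_\lambda\nu(\lambda)W(\lambda). \tag{9}$$

Sums over $\lambda$ run over $1,\frac12,\frac14,\dots$. By Lemma A.1, the first sum in (9) has expectation at most $C\sum_{i\notin p^*}\log(e+a_i)/\tau_i$, which is within the bound (7). It remains to bound the second sum.

*Step 2: Counting the rounds at one scale.* Put $\bar g_i=g_i$ and $\bar\gamma_i=\max\{\gamma_i,g_i/H\}$ for $i\notin p^*$. Put $\bar g_i=\bar\gamma_i=0$ for $i\in p^*$. Every path $q$ then satisfies $\sum_{i\in q}\bar\gamma_i\le2\Delta_q$, and $\bar g_i\le\Delta_q$ for all $i\in q$.

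Fix $\lambda$, let $\mu=\lambda/2$, and define

$$\kappa=2+\frac1{H\mu}\sum_{i\in p^*}U_i(\mu).$$

This random variable is the same for all rounds. Lemma A.1(c) gives $\|\kappa\|_{10}\le C$. If $J$ is the least power of two with $J\ge\kappa$, Markov's inequality gives $\Pr\{J=j\}\le Cj^{-10}$.

Work on the event $J=j$, and consider a round that selects $\lambda$. Write

$$q=p^\mu,\qquad F=\sum_{i\in q}\big(r_i(m_i)+b_\mu(m_i)\big),\qquad \Gamma=\Delta_q+H\mu .$$

Since $\mu$ fails, $F>H\mu$. Then (8) at scale $\mu$ gives $\Gamma\le F+(\kappa-1)H\mu\le jF$.

The deterministic thresholds $x_i=(\bar\gamma_i+\mu)/(8j)$ sum to at most $\Gamma/(4j)$ over $q$. Hence

$$\sum_{i\in q}\Big[(r_i(m_i)-x_i)_++(b_\mu(m_i)-x_i)_+\Big]\ge F-\frac{\Gamma}{2j}\ge\frac\Gamma{2j}.$$

Divide by $\Gamma/(2j)$, use $\Gamma\ge\bar g_i+H\mu$ for $i\in q$, and sum over the rounds that select $\lambda$. Since $q$ is probed, each pair $(i,m_i)$ again appears at most once. Thus, on $J=j$,

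$$\nu(\lambda)\le\nu_j:=\sum_{i\in E}\frac{2j}{\bar g_i+H\mu}\big[X_i(x_i)+Y(\mu,x_i)\big].$$

By Lemma A.1,

$$\|\nu_j\|_2\le Cj^2\sum_{i\in E}f_i(\lambda),\qquad f_i(\lambda):=\frac{\log(e+\bar\gamma_i/\lambda)}{(\bar g_i+H\lambda)(\bar\gamma_i+\lambda)}.$$

Hölder's inequality, which needs no independence, now gives

$$\mathbb E[\nu(\lambda)W(\lambda)]\le\sum_{j=2,4,8,\dots}\|\nu_j\|_2\,\|W(\lambda)\|_4\,\Pr\{J=j\}^{1/4}\le C\|W(\lambda)\|_4\sum_{i\in E}f_i(\lambda). \tag{10}$$

The last step uses the convergence of $\sum_jj^{2-10/4}$ over powers of two.

*Step 3: Summing over scales.* Lemma A.1(c) and $\tau_k\ge\epsilon/(16H)$ give

$$\|W(\lambda)\|_4\le C\sum_{k\in p^*\cap E_0}\min\Big\{\lambda,\frac{\lambda^3}{\tau_k^2}\Big\}\le CH\lambda\min\Big\{1,\frac{H^2\lambda^2}{\epsilon^2}\Big\}. \tag{11}$$

We also use the geometric series bound

$$\sum_\lambda\min\{1/\lambda,\ \lambda/x^2\}\le4/x. \tag{12}$$

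The links of $p^*$ have $\sum_{i\in p^*}f_i(\lambda)\le\lambda^{-2}$. By (12) and the first bound in (11), their contribution to (10), summed over $\lambda$, is at most $C\sum_{k\in p^*\cap E_0}1/\tau_k$. This is within (7).

By the second bound in (11), a link $i\notin p^*$ contributes at most $C\Sigma_i$, where

$$\Sigma_i=\sum_\lambda f_i(\lambda)\,H\lambda\min\{1,H^2\lambda^2/\epsilon^2\}.$$

Suppose first that $\bar\gamma_i<\delta_i$. Then $\delta_i=\epsilon/H$ and $a_i=1$. Since $\log(e+z)\le1+z$, we have $f_i(\lambda)\le1/(H\lambda^2)$, and (12) gives $\Sigma_i\le4/\delta_i$.

Otherwise $\bar\gamma_i=a_i\delta_i$. We have

$$\frac{H\lambda}{g_i+H\lambda}\min\Big\{1,\frac{H^2\lambda^2}{\epsilon^2}\Big\}\le\min\Big\{1,\frac\lambda{\delta_i}\Big\},$$

and therefore

$$\Sigma_i\le\sum_\lambda\frac{\log(e+a_i\delta_i/\lambda)}{a_i\delta_i+\lambda}\min\Big\{1,\frac\lambda{\delta_i}\Big\}.$$

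Split this sum into three ranges.

- For $\lambda\le\delta_i$, the logarithm is at most $\log(e+a_i)+\log(\delta_i/\lambda)$. These terms total at most $C\log(ea_i)/(a_i\delta_i)$.
- For $\delta_i<\lambda\le a_i\delta_i$, there are at most $1+\log_2a_i$ terms, each at most $\log(e+a_i)/(a_i\delta_i)$.
- For $\lambda>a_i\delta_i$, each term is at most $2/\lambda$. These total at most $4/(a_i\delta_i)$.

In both cases, $\Sigma_i\le C\log^2(ea_i)/(a_i\delta_i)$. Together with (9) and (10), this proves (7). ∎

## Appendix B: Proofs for Section III-B

*Proof of Theorem 3.3:* Let $K=\lfloor N/H\rfloor\ge2$ and $\eta=\Delta/H\le1/4$. Under $P_0$, all weights are Bernoulli$(1/2)$. Under $P_k$, the links of path $k$ have mean $1/2-\eta$ instead. Different paths are independent. For the first claim, all links of a path share one weight in each slot. For the second, all links are independent.

The KL divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2-\eta)$ is $-\frac12\log(1-4\eta^2)\le4\eta^2$. So one probe of path $k$ contributes at most $\rho$ to $\mathrm{KL}(P_0\|P_k)$, where $\rho=4\eta^2$ in the first case and $\rho=4H\eta^2$ in the second. Other probes contribute nothing.

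Let $n_k$ count the probes of path $k$ before slot $t$. The chain rule and Pinsker's inequality give

$$P_k\{\hat p(t)=k\}\le P_0\{\hat p(t)=k\}+\sqrt{\rho\,\mathbb E_0[n_k]/2}. \tag{13}$$

The average of the right side over $k$ is at most $1/K+\sqrt{\rho(t-1)/(2K)}$. This is at most $3/4$ when $t-1\le K/(8\rho)$. Hence some $P_k$ has regret at least $\frac\Delta4\min\{T,K/(8\rho)\}$. Both claims follow from $KH\ge N/2$. ∎

*Proof of Corollary 3.4:* The upper bound follows from (3), (4), and $\mathcal R_T\le HT$. For the lower bound, apply Theorem 3.3 with gap $\min\{H/4,\max\{\Delta,\sqrt{NH/T}\}\}$, which is at least $\Delta$. ∎

*Proof of Proposition 3.5:* Take the correlated instance above with $K=2$. Add a third branch consisting of $H-1$ links in series followed by $H+1$ parallel links, all of weight $1$.

The initialization of OSPR makes one probe per link, so it probes each of the first two paths $H$ times. Afterwards, either path is probed only when its count is no larger than that of every parallel link. Thus $n_k\le\max\{H,t/H+1\}$ for $k=1,2$.

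For $t\le H^3/(64\Delta^2)$, this is at most $H^2/(32\Delta^2)$, so the square root in (13) is at most $1/4$. Averaging over $k=1,2$ shows that one of the two instances has regret at least $\frac\Delta4\lfloor H^3/(64\Delta^2)\rfloor=\Omega(N^3/\Delta)$. ∎

## Appendix C: Proofs for Section IV-A

*Proof of Lemma 4.1:* The unit flows form a compact set. It contains a strictly positive flow, because every link lies on a path. The maximizer $y$ is therefore strictly positive, and the Lagrange multipliers of the conservation constraints give $1/y_i=\phi(v)-\phi(u)$. Multiplying by $y_i$ and summing over links gives $N=\phi(d)-\phi(s)$.

The flow $ny$ has value $n$ and satisfies the integer lower bounds $\lfloor ny_i\rfloor$. By flow integrality, so does some integer flow. In an acyclic graph, that flow decomposes into $n$ paths from $s$ to $d$. ∎

*Proof of Theorem 4.2:* For each level $k$, cut $p^*$ into consecutive *segments* of $2^k$ links, the last possibly shorter. A segment at level $k\ge1$ is the union of one or two segments at level $k-1$, called its children. The only segment at level $D-1$ is $p^*$.

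For a segment $\sigma$ from $u$ to $v$, put $\phi_\sigma=\phi(v)-\phi(u)$. Lemma 4.1 has three consequences:

- Every $u$–$v$ path $c$ has $\sum_{i\in c}1/y_i=\phi_\sigma$. Taking $\sigma=p^*$ shows that $y_i\ge1/N$ for every link.
- The $\phi_\sigma$ at each level sum to $N$.
- A child has no larger $\phi_\sigma$ than its parent.

Fix an epoch $n$. By induction on $k$, the path $\pi_k(u,v)$ is defined for each level-$k$ segment $\sigma$ from $u$ to $v$. Let $x_\sigma=l(\pi_k(u,v))-l(\sigma)$. Replacing $\sigma$ by $\pi_k(u,v)$ in $p^*$ yields a candidate path with gap $x_\sigma$. Therefore

$$x_\sigma=0\quad\text{or}\quad x_\sigma\ge\Delta_{\min}. \tag{14}$$

*Error of one contender.* Let $c$ be a level-$k$ contender for $(u,v)$. It is determined before batch $k$.

At most $\phi_\sigma/n$ links of $c$ have $ny_i<1$, and there are none if $n\ge N$. Each of them contributes an error of at most $1$.

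Every other link of $c$ has at least $ny_i/2$ measurements in the batch. Their total error $\xi$ is a sum of independent centered terms whose squared ranges add up to at most $2\phi_\sigma/n$. Conditionally on earlier batches, Hoeffding's inequality gives

$$\Pr\{|\xi|\ge z\sqrt{\phi_\sigma/n}\}\le2e^{-z^2}.$$

There are at most $DH\le N^2$ segments. Each has at most $N$ contenders, since $|V|\le N+1$. Let $Z$ be the largest value of $|\xi|/\sqrt{\phi_\sigma/n}$ over all of them. Then $\Pr\{Z\ge z\}\le2N^3e^{-z^2}$, so $\|Z\|_3\le C\sqrt{\log N}$.

*Recursion.* Put

$$A_\sigma=2Z\sqrt{\phi_\sigma/n},\qquad B_\sigma=2(\phi_\sigma/n)\mathbf 1\{n<N\}.$$

The selected contender is within $A_\sigma+B_\sigma$ of the best contender in true weight. At level $0$, the segment itself is a contender. At higher levels, the path formed by the selections for its children is a contender. Hence

$$x_\sigma\le\sum_{\sigma'\text{ child of }\sigma}x_{\sigma'}+A_\sigma+B_\sigma .$$

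If $A_\sigma+B_\sigma<\Delta_{\min}$, the same is true of all descendants of $\sigma$. Induction from level $0$, using (14), then gives $x_\sigma=0$. So the gap $x^{(n)}$ of the route produced by epoch $n$ satisfies

$$x^{(n)}\le\sum_\sigma(A_\sigma+B_\sigma)\mathbf 1\{A_\sigma+B_\sigma\ge\Delta_{\min}\}\le\sum_\sigma\left(\min\Big\{2A_\sigma,\frac{8A_\sigma^3}{\Delta_{\min}^2}\Big\}+2B_\sigma\right).$$

The second inequality follows by considering which of $A_\sigma$ and $B_\sigma$ is larger.

*Sum over epochs.* Put $\psi_\sigma=\phi_\sigma\log N$. With $n$ running over powers of two,

$$\sum_nn\,\mathbb E[x^{(n)}]\le C\sum_\sigma\left(\sum_n\min\Big\{\sqrt{\psi_\sigma n},\ \frac{\psi_\sigma^{3/2}}{\Delta_{\min}^2\sqrt n}\Big\}+\psi_\sigma\right)\le C\sum_\sigma\psi_\sigma\Big(\frac1{\Delta_{\min}}+1\Big).$$

Here the inner sum splits at $n=\psi_\sigma/\Delta_{\min}^2$ into two geometric series.

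Finally, $\sum_\sigma\psi_\sigma=DN\log N$. The route produced by epoch $n$ is used for $2nD$ slots, and the first epoch costs at most $DH$. The regret is therefore at most $DH+CD^2N\log N\,(1+1/\Delta_{\min})$, which proves the theorem. ∎

## Appendix D: Proof of Theorem 4.3

Take a chain of $H$ pairs of parallel links, and identify its paths with $\{0,1\}^H$. Let $\mathcal P$ be a maximal set with pairwise Hamming distances greater than $H/4$ that contains the all-zero and all-one words. By Hoeffding's inequality, a Hamming ball of radius $H/4$ has at most $2^He^{-H/8}$ points. By maximality, such balls around $\mathcal P$ cover the cube, so $M=|\mathcal P|\ge e^{H/8}$. This is the Gilbert–Varshamov construction.

Let $\eta=4\Delta/H\le1/2$. Under $P_p$, the weights are independent Bernoulli variables with mean $1/2-\eta$ on $p$ and $1/2$ elsewhere. Then $p$ is optimal and $\Delta_{\min}\ge\Delta$. Under $P_0$, all means are $1/2$.

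Each link measurement contributes at most $4\eta^2$ to $\mathrm{KL}(P_p\|P_0)$. The observations before slot $t$ thus have divergence at most $4(t-1)H\eta^2$. This also bounds their mutual information with a uniformly random $p\in\mathcal P$. Fano's inequality [18] gives

$$\frac1M\sum_{p\in\mathcal P}P_p\{\hat p(t)=p\}\le\frac{4(t-1)H\eta^2+\log2}{\log M}\le32(t-1)\eta^2+\frac12 .$$

The right side is at most $3/4$ when $t-1\le1/(128\eta^2)$. So some $P_p$ has regret at least $\frac\Delta4\min\{T,1/(128\eta^2)\}$, which is the stated bound. ∎
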